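# Stationarity of All Limit Points for a Trust Region Algorithm with Arbitrarily Slow Approximations, and a Memory Lower Bound for Deterministic Local Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a continuously differentiable function $f$ over a compact convex subset of $\mathbb R^l$. The data are approximations that converge to $f$ in Lipschitz norm and gradient estimates whose errors vanish, both at unknown rates. For the trust region algorithm of [1], stationarity of all limit points was proved only under two additional assumptions on the iterates.

We add a rule that returns to stored points and needs no additional function evaluations in an iteration. With this rule, $f(x_n)$ converges and every limit point is stationary, without either assumption. If the errors only have upper limit $\delta$, $\nabla f$ is Lipschitz, and the algorithm uses the projected gradient measure, then all limit points are $O(\sqrt\delta)$-stationary for small $\delta$, with a constant independent of the dimension.

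The number of stored points may grow arbitrarily slowly. Some growth is necessary for deterministic methods that create points only by short steps with sufficient decrease. If $1<p<l$ and the feasible set has nonempty interior, every such method that stores boundedly many points fails on some objective of Hölder smoothness $p$. On polytopes, one point suffices when $p\ge l\ge2$.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X} f(x),\tag{P}$$

where $\mathcal X\subset\mathbb R^l$ is compact and convex and $f$ is continuously differentiable. The function $f$ itself is unavailable. Iteration $n$ works with an approximation $f_n$ and an estimate $g_n$ of $\nabla f(x_n)$, obtained for instance from a sample average or a discretization. The errors tend to zero, but the algorithm knows no bound on them.

Let $\mathcal S$ be the set of stationary points. The main theorem of [1], Theorem 8.16, shows that the usual trust region algorithm, run on such approximations, satisfies

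$$\limsup_{n\to\infty}f(x_n)\le\sup_{x\in\mathcal S}f(x).$$

It yields $d(x_n,\mathcal S)\to0$ only under Assumptions A 6.5 and A 6.6 of that paper. These postulate that the low accumulation points of the run are stationary and that $f$ eventually does not increase just above them.

The other results that we know on the stationarity of all limit points also need additional hypotheses, of one of three kinds:

- The accuracy is tied to the gradient or to the trust region radius [9, 11, 12, 13].
- The errors have a martingale structure [15].
- The set $f(\mathcal S)$ is small, for example because $f$ is very smooth or semialgebraic [4, 7, 17].

We show that a small change to the algorithm removes the need for any of these. The algorithm stores a few past points together with their most recently observed values, and returns to one of them when that value is lower than the current one. We call this *recall*. Under the hypotheses of [1, Theorem 8.16], with A 6.5 and A 6.6 deleted, the algorithm with recall makes $f(x_n)$ converge and $d(x_n,\mathcal S)$ tend to zero (Theorem 4.3). For Lipschitz gradients and the projected gradient measure, we also obtain a dimension-free bound when the errors do not vanish (Theorem 4.4).

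A change to the algorithm is unavoidable, because the same statement is false for the original one. It is in fact false for every deterministic method that stores boundedly many points and takes short steps with sufficient decrease, provided $l\ge2$ and $\mathcal X$ has nonempty interior (Theorem 5.4). For full-dimensional polytopes in dimension at least two, Corollary 5.5 determines how many points such methods must store at each degree of smoothness. All the results are asymptotic, and we prove no bound on the number of iterations.

Section 2 fixes notation and constructs a function needed for the lower bound. Section 3 describes recall for a general search algorithm, and Section 4 applies it to trust region algorithms. Section 5 proves the lower bound.

## 2 Notation and Some Mathematical Background

The following assumption holds throughout.

**A 2.1.** The set $\mathcal X\subset\mathbb R^l$ is nonempty, compact and convex, and $f$ is continuously differentiable on a neighborhood of $\mathcal X$.

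We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $e_i$ for the coordinate vectors, $\Pi$ for the projection onto $\mathcal X$, and $\operatorname{Lip}(\varphi)$ for the Lipschitz constant of $\varphi$ on $\mathcal X$. The stationary set is

$$\mathcal S=\mathcal S(f):=\{x\in\mathcal X:\nabla f(x)^T(y-x)\ge0\ \text{ for all }y\in\mathcal X\}.$$

As in [1], an *optimality function* is a lower semicontinuous map $\Gamma:\mathcal X\times\mathbb R^l\to[0,\infty)$ such that $\Gamma(x,g)=0$ exactly when $g^T(y-x)\ge0$ for all $y\in\mathcal X$. The projected gradient measure $\Gamma^\circ(x,g):=\|\Pi(x-g)-x\|$ is an example. Since $\Pi$ is nonexpansive,

$$|\Gamma^\circ(x,g)-\Gamma^\circ(x',g')|\le2\|x-x'\|+\|g-g'\|.\tag{1}$$

For $p>1$, write $p=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. Then $\mathcal H^p$ denotes the $k$ times continuously differentiable functions on $\mathbb R^l$ whose derivatives of order $k$ are locally $\alpha$-Hölder. "Smooth" means infinitely differentiable.

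Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. The next lemma is a variant of Whitney's self-similar example [19]. We need it to be monotone in one coordinate, so we give a construction.

**Lemma 2.1.** *Let $l\ge2$ and $1<p<l$. There is $u\in\mathcal H^p$ with the following properties.*

*(a) $u(\xi)=\chi(\xi_1)$ for $\xi\notin(0,1)^l$.*

*(b) $\partial_1u\ge0$, and hence $0\le u\le1$.*

*(c) For each $\tau>0$ there is a connected set $W\subset[0,1]^l$, containing the faces $\{\xi_1=0\}$ and $\{\xi_1=1\}$ of the cube, on which $\|\nabla u\|\le\tau$.*

**Proof.** For an integer $\nu\ge2$, put $N=\nu^l$ and $s=1/(6\nu)$. Since $p<l$, we can fix $\nu$ so that $Ns^p>1$. List the points of $\{1/3+2si:0\le i<\nu\}^l$ lexicographically as $a_1,\dots,a_N$. The cubes $Q_j=a_j+[0,s]^l$ are disjoint and lie in $[1/3,2/3]^l$.

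Along a row of cubes parallel to $e_1$, the indices increase in steps of $\nu^{l-1}\ge2$. For each row we can therefore choose a smooth function of $\xi_1$, with positive derivative, that equals $-1$ at $0$, equals $N+1$ at $1$, and equals $j-1+(\xi_1-a_{j,1})/s$ on each cube $Q_j$ of the row. Combine these functions by a partition of unity in $\xi'=(\xi_2,\dots,\xi_l)$, giving each row weight one on its own cross-section. The result is a smooth function $H$ with

$$\partial_1H>0,\qquad H(0,\xi')=-1,\qquad H(1,\xi')=N+1,$$

and with $H(a_j+s\xi)=j-1+\xi_1$ for $\xi\in[0,1]^l$.

Take a smooth $\zeta:\mathbb R^{l-1}\to[0,1]$, supported in $(0,1)^{l-1}$ and equal to one near $[1/3,2/3]^{l-1}$. Define $u_0(\xi)=\chi(\xi_1)$ and

$$u_1(\xi)=\frac{\zeta(\xi')}{N}\sum_{j=1}^N\chi\big(H(\xi)-j+1\big)+(1-\zeta(\xi'))\chi(\xi_1).$$

Then $u_1$ satisfies (a) and (b), and $u_1(a_j+s\xi)=(j-1+u_0(\xi))/N$ for $\xi\in[0,1]^l$. Set

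$$(\Lambda v)(\xi)=\frac1N\sum_{j=1}^Nv\Big(\frac{\xi-a_j}s\Big),\qquad u_m=u_0+\sum_{i=0}^{m-1}\Lambda^i(u_1-u_0).$$

The function $\Lambda^i(u_1-u_0)$ is a sum of rescaled copies of $u_1-u_0$ with disjoint supports. Its derivatives of order $k$ are thus $O((Ns^k)^{-i})$. By interpolation, its Hölder norm of order $p$ is $O((Ns^p)^{-i})$. Hence $u_m$ converges in that norm to some $u\in\mathcal H^p$, which satisfies (a).

Outside the interiors of the $Q_j$, the function $u_{m+1}$ and its gradient agree with those of $u_1$. On $Q_j$,

$$u_{m+1}(a_j+s\xi)=\frac{j-1+u_m(\xi)}N.\tag{2}$$

Induction gives $\partial_1u_m\ge0$, and (b) follows. In the limit, (2) holds with $u$ on both sides.

Inside $[0,1]\times[1/3,2/3]^{l-1}$, consider the sets $E_0=\{H\le0\}$, $E_N=\{H\ge N\}$, and $E_j=\{H=j\}$ for $0<j<N$. They are connected because $\partial_1H>0$. They miss the interiors of the cubes, and $\nabla u=\nabla u_1=0$ on them. The sets $E_{j-1}$ and $E_j$ contain the two faces of $Q_j$ orthogonal to $e_1$. Also, $E_0$ meets $\{\xi_1=0\}$ and $E_N$ meets $\{\xi_1=1\}$, and $\nabla u$ vanishes on these two hyperplanes.

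Suppose that $W$ satisfies (c) for some $\tau$. By (2), the union of the two faces of the unit cube, the sets $E_j$, and the sets $a_j+sW$ satisfies (c) for $\tau/(Ns)$. We may start from $W=[0,1]^l$, and $Ns>1$, so (c) holds for every $\tau>0$. ∎

## 3 Iterative Search Algorithms with Recall

A *base iteration* receives a center $x_n\in\mathcal X$ and returns $y_n\in\mathcal X$ with

$$w_n:=f_n(y_n)\le f_n(x_n).\tag{3}$$

It may declare itself *unsuccessful*, in which case $y_n=x_n$. An ordinary search algorithm sets $x_{n+1}=y_n$. The following algorithm also maintains an archive, each entry of which consists of a point and a value.

**Algorithm 3.1.** Choose $x_0\in\mathcal X$ and integers $0=T_0<T_1<T_2<\cdots$. The iterations $T_j\le n<T_{j+1}$ form *epoch* $j$. Start with an empty archive, and for $n=0,1,\dots$ proceed as follows.

**Step 1:** Perform a base iteration at $x_n$ to obtain $y_n$ and $w_n$.

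**Step 2:** If $x_n$ was recalled from the archive, replace the value of that entry by $f_n(x_n)$.

**Step 3:** If $n$ ends an epoch, add $(y_k,w_k)$ to the archive, where $k$ minimizes $w_k$ over that epoch.

**Step 4:** If the iteration was unsuccessful, or no archived value is smaller than $w_n$, set $x_{n+1}=y_n$. Otherwise *recall* an entry of least value, and take its point as $x_{n+1}$.

Remarks:

- Only the values $f_n(x_n)$ and $f_n(y_n)$ are used. An acceptance test computes them anyway.
- During epoch $j$, at most $j+2$ points are carried between iterations: the archived points, the center, and the best output of the epoch so far. The $T_j$ may grow as fast as we like.
- If $f_n=f$ for all $n$, no recall ever occurs.
- Returning to an earlier point is an old device. It appears in the watchdog technique [10], and discrete simulation optimization commonly selects the visited point with the best estimated value [2]. What we use here is that archived points are never discarded and that their values are refreshed on recall.

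Define

$$\Theta:=\limsup_{n\to\infty}f(x_n)-\liminf_{n\to\infty}f(y_n).$$

**Lemma 3.1.** *Suppose that $\varepsilon:=\limsup_n\sup_{\mathcal X}|f_n-f|$ is finite. Then Algorithm 3.1 satisfies*

$$\Theta\le4\varepsilon\qquad\text{and}\qquad\limsup_nf(x_n)-\liminf_nf(x_n)\le4\varepsilon.$$

**Proof.** Let $w=\liminf_nw_n$. By (3), both $\liminf f(x_n)$ and $\liminf f(y_n)$ are at least $w-\varepsilon$. It suffices to prove that $\limsup f(x_n)\le w+3\varepsilon$.

If all late iterations are unsuccessful, then $x_n=y_n$ is eventually constant and $\lim f(x_n)\le w+\varepsilon$. Assume that this is not the case. Fix $\varepsilon'>\varepsilon$, and choose $N$ such that $\sup_{\mathcal X}|f_n-f|\le\varepsilon'$ for $n\ge N$. Call a value *recent* if it was computed from some $f_n$ with $n\ge N$.

Some epoch that begins after $N$ contains an index $k$ with $w_k\le w+\varepsilon'-\varepsilon$. The point $a$ archived from this epoch satisfies $f(a)\le w+2\varepsilon'-\varepsilon$. It stays in the archive, and every value it ever carries is at most $w+3\varepsilon'-\varepsilon$.

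Only finitely many entries ever carry a value that is not recent. By Step 2, each is recalled with such a value at most once after iteration $N$. So if $n$ is large and iteration $n$ is not unsuccessful, Step 4 selects a point whose value is recent and no larger than that of $a$. For these $n$,

$$f(x_{n+1})\le w+4\varepsilon'-\varepsilon.$$

Unsuccessful iterations leave the center unchanged, so the bound holds for all large $n$. Let $\varepsilon'\downarrow\varepsilon$. ∎

**Theorem 3.2.** *Suppose that $f_n\to f$ uniformly on $\mathcal X$. Suppose also that $f(y)<f(x)$ for every limit point $(x,y)$ of $\{(x_n,y_n)\}$ with $x\notin\mathcal S$. Then Algorithm 3.1 makes $f(x_n)$ converge, and $d(x_n,\mathcal S)\to0$.*

**Proof.** By Lemma 3.1, $f(x_n)$ converges and $\Theta\le0$. Thus $f(y)\ge f(x)$ at every limit point $(x,y)$, which forces $x\in\mathcal S$. Compactness completes the proof. ∎

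The second hypothesis is the strict descent condition in [1, Lemma 6.5]. For Armijo steps it is verified in the proof of [1, Theorem 7.24], by an argument that uses only the relation between a center and the point produced from it. Trust region iterations need not satisfy it, since their steps may be rejected or very short.

## 4 Trust Region Algorithms

Fix an optimality function $\Gamma$ and constants

$$0<\eta_1\le\eta_2<1,\quad0<\sigma_1\le\sigma_2<1<\sigma_3,\quad0<\mu_1\le1\le\kappa,\quad0<\Delta_0<\Delta_{\max}.$$

Put $\gamma_n:=\Gamma(x_n,g_n)$. The next two assumptions restate A 8.3–A 8.5 of [1].

**A 4.1.** The model $m_n$ is twice continuously differentiable near $\mathcal X$, with $m_n(x_n)=f_n(x_n)$, $\nabla m_n(x_n)=g_n$, and $1+\sup_{\mathcal X}\|\nabla^2m_n\|\le\kappa$.

**A 4.2.** Whenever $\gamma_n>0$, there is a step $d_n$ with $x_n+d_n\in\mathcal X$, $\|d_n\|\le\Delta_n$, and

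$$m_n(x_n)-m_n(x_n+d_n)\ge\mu_1\gamma_n\min\{1,\Delta_n,\gamma_n/\kappa\}.\tag{4}$$

**Algorithm 4.1 (one trust region iteration).** The input is a center $x_n$ and a radius $\Delta_n$.

**Step 1:** If $\gamma_n=0$, return $y_n=x_n$ and $\Delta_n^+=\Delta_n$. The iteration is *null*.

**Step 2:** Otherwise choose $d_n$ as in A 4.2 and compute

$$\rho_n=\frac{f_n(x_n)-f_n(x_n+d_n)}{m_n(x_n)-m_n(x_n+d_n)}.$$

If $\rho_n\ge\eta_1$, the iteration is *successful* and $y_n=x_n+d_n$. If not, it is *unsuccessful* and $y_n=x_n$.

**Step 3:** Return $y_n$ and a radius

$$\Delta_n^+\in\begin{cases}[\Delta_n,\min\{\sigma_3\Delta_n,\Delta_{\max}\}]&\text{if }\rho_n\ge\eta_2,\\ [\sigma_2\Delta_n,\Delta_n]&\text{if }\eta_1\le\rho_n<\eta_2,\\ [\sigma_1\Delta_n,\sigma_2\Delta_n]&\text{if }\rho_n<\eta_1.\end{cases}$$

The *plain algorithm* always sets $(x_{n+1},\Delta_{n+1})=(y_n,\Delta_n^+)$. This is Algorithm 8.2 of [1]. The *algorithm with recall* uses Algorithm 4.1 as the base iteration of Algorithm 3.1. It sets $\Delta_{n+1}=\Delta_0$ after a recall, and $\Delta_{n+1}=\Delta_n^+$ otherwise.

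Other trust region norms are covered as well. If $\|\cdot\|\le C\|\cdot\|'$ with $C\ge1$, a run in the norm $\|\cdot\|'$ becomes a Euclidean run when the radii are multiplied by $C$ and $\mu_1$ is divided by $C$.

We measure the error at iteration $n$ by

$$\delta_n:=\max\Big\{\sup_{\mathcal X}|f_n-f|,\ \operatorname{Lip}(f_n-f),\ \|g_n-\nabla f(x_n)\|\Big\}.$$

Assumptions A 8.1 and A 8.2 of [1] imply $\delta_n\to0$ for any sequence of centers, by [1, Lemma 5.1].

Let $\omega$ be the modulus of continuity of $\nabla f$ on $\mathcal X$, and set

$$A=\max\{1,\Delta_{\max}\},\qquad c_0=\frac{\mu_1\min\{\eta_1,1-\eta_2\}}{4\kappa A}.$$

For $t\in(0,1]$, choose $\bar\Delta(t)\in(0,t/\kappa]$ with

$$\omega(\bar\Delta(t))+\kappa\bar\Delta(t)\le(1-\eta_2)\mu_1t/2.\tag{5}$$

The first lemma contains estimates of a standard type; compare [12] and [1, Section 8].

**Lemma 4.1.** *Suppose that A 4.1 and A 4.2 hold, and that $\gamma_n\ge t$ and $\delta_n\le c_0t^2$ for some $t\in(0,1]$.*

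*(a) If iteration $n$ is successful, then $f(x_n)-f(y_n)\ge c_0t\min\{\Delta_n,t\}$. In all cases, $f(x_n)-f(y_n)\ge c_0t\min\{\|y_n-x_n\|,t\}$.*

*(b) If $\Delta_n\le\bar\Delta(t)$, then $\rho_n\ge\eta_2$.*

**Proof.** (a) At a successful iteration, (4) gives

$$f(x_n)-f(y_n)\ge\frac{\eta_1\mu_1}{\kappa}\,t\min\{\Delta_n,t\}-\delta_n\Delta_n.$$

The first term is at least $4c_0At\min\{\Delta_n,t\}$. Since $t\Delta_n\le A\min\{\Delta_n,t\}$, we have $\delta_n\Delta_n\le c_0At\min\{\Delta_n,t\}$. This proves the first inequality. The second follows because $\|y_n-x_n\|\le\Delta_n$, and $y_n=x_n$ unless the iteration is successful.

(b) Expanding $f$ and $m_n$ at $x_n$, and using (5), we get

$$|f_n(x_n+d_n)-m_n(x_n+d_n)|\le\big(2\delta_n+\omega(\Delta_n)+\kappa\Delta_n\big)\Delta_n\le(1-\eta_2)\mu_1t\Delta_n.$$

The model decrease is at least $\mu_1t\Delta_n$, so $|1-\rho_n|\le1-\eta_2$. ∎

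The usual proof of convergence follows the iterates forward from a nonstationary point. A recall can interrupt such a path, so we trace it backward instead.

**Lemma 4.2.** *Consider either algorithm under A 4.1 and A 4.2. Let $\bar x$ be a limit point of $\{x_n\}$, let $r>0$, and let $t\in(0,1]$. Suppose that $\gamma_n\ge t$ and $\delta_n\le c_0t^2$ for all large $n$ with $x_n\in B(\bar x,2r)$. Then*

$$\Theta\ge b:=c_0\sigma_1t\min\{r/2,\Delta_0,\bar\Delta(t)\}.$$

**Proof.** Call $m\ge1$ a *start* if $x_m\in B(\bar x,2r)$ and either $x_m$ was recalled or $x_{m-1}\notin B(\bar x,2r)$.

Suppose that there are finitely many starts. The ball is visited infinitely often, so eventually all centers lie in it and no recall occurs. By Lemma 4.1(b), the radii are bounded away from zero. No late iteration is null, so infinitely many are successful. Lemma 4.1(a) then gives $f(x_n)\to-\infty$, which is impossible.

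Hence there are infinitely many starts. Take a large $n$ with $x_n\in B(\bar x,r)$, and let $m$ be the last start with $m\le n$. Then $m\to\infty$ as $n\to\infty$. Moreover, $x_m,\dots,x_n$ lie in $B(\bar x,2r)$, and $x_{k+1}=y_k$ for $m\le k<n$.

**Case (a):** $\Delta_m\ge\sigma_1\min\{r/2,\Delta_0\}$. No recall follows an unsuccessful iteration, so the center remains $x_m$ until the first successful iteration $k\ge m$. By Lemma 4.1(b), this iteration exists and $\Delta_k\ge\min\{\Delta_m,\sigma_1\bar\Delta(t)\}$. Since $\bar\Delta(t)\le t$, Lemma 4.1(a) gives $f(x_k)-f(y_k)\ge b$.

**Case (b):** $\Delta_m<\sigma_1\min\{r/2,\Delta_0\}$. Then $x_m$ was not recalled. Thus $x_{m-1}\notin B(\bar x,2r)$, and

$$\|x_m-x_{m-1}\|\le\Delta_{m-1}\le\Delta_m/\sigma_1<r/2.$$

It follows that $\|x_n-x_m\|>r/2$, and in particular $n>m$. Summing Lemma 4.1(a) yields

$$f(x_m)-f(y_{n-1})\ge c_0t\sum_{k=m}^{n-1}\min\{\|x_{k+1}-x_k\|,t\}\ge c_0t\min\{r/2,t\}\ge b.$$

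In both cases the indices involved tend to infinity with $n$. Therefore $\Theta\ge b$. ∎

We can now prove the main result.

**Theorem 4.3.** *Suppose that A 2.1, A 4.1 and A 4.2 hold and that $\delta_n\to0$. Then, for every choice of epochs, every sequence generated by the algorithm with recall satisfies*

$$\lim_{n\to\infty}d(x_n,\mathcal S)=0,$$

*and $f(x_n)$ converges to an element of $f(\mathcal S)$.*

**Proof.** By Lemma 3.1, $f(x_n)$ converges and $\Theta\le0$. Suppose that a limit point $\bar x$ is not stationary, so that $\Gamma(\bar x,\nabla f(\bar x))>0$. Since $\Gamma$ is lower semicontinuous, $\nabla f$ is continuous and $\delta_n\to0$, the hypotheses of Lemma 4.2 hold for some $r$ and $t$. That lemma gives $\Theta>0$, a contradiction. Hence all limit points lie in $\mathcal S$, and both conclusions follow by compactness. ∎

The theorem applies path by path to sample averages that converge in Lipschitz norm; see [18] for laws of large numbers of this kind. Provided that the gradient errors vanish, the sample sizes need only tend to infinity. They may be adaptive and need not be monotone.

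Next we allow errors that persist.

**Theorem 4.4.** *Suppose that A 2.1, A 4.1 and A 4.2 hold with $\Gamma=\Gamma^\circ$, that $\nabla f$ is $L$-Lipschitz on $\mathcal X$, and that $\delta:=\limsup_n\delta_n<\infty$. Then the algorithm with recall satisfies*

$$\limsup_nf(x_n)-\liminf_nf(x_n)\le4\delta,\qquad\min\Big\{1,\ \limsup_n\Gamma^\circ(x_n,\nabla f(x_n))\Big\}\le8\sqrt{\frac{\delta}{c_0c_1\sigma_1}},$$

*where*

$$c_1=\min\Big\{\frac1{2(2+L)},\ \Delta_0,\ \frac{(1-\eta_2)\mu_1}{2(L+\kappa)}\Big\}.$$

*The constants do not depend on $l$, on $\mathcal X$, or on the epochs.*

**Proof.** The first inequality follows from Lemma 3.1. For the second, let $\bar x$ be a limit point with $G:=\Gamma^\circ(\bar x,\nabla f(\bar x))>0$. Put $t=\min\{1,G\}/4$ and $r=t/(2+L)$. By compactness and (1), it is enough to show that $c_0c_1\sigma_1t^2\le4\delta$.

This is clear if $\delta\ge c_0t^2$. Otherwise $\delta_n\le c_0t^2\le t$ for large $n$. For such $n$ with $x_n\in B(\bar x,2r)$, inequality (1) gives $\gamma_n\ge G-2t-\delta_n\ge t$. The choice $\bar\Delta(t)=c_1t$ satisfies (5). Lemmas 4.2 and 3.1 now give $c_0c_1\sigma_1t^2\le\Theta\le4\delta$. ∎

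The closest earlier bound on all limit points is that of Tadić and Doucet [17, Theorem 2.1], for bounded runs of unconstrained gradient search with bias $\delta$. Its order is $\delta^{(p-l)/(2(p-1))}$ when $f$ has $p>l$ derivatives, and $\delta^{1/2}$ when $f$ is analytic. Theorem 4.4 uses approximate function values, which that method does not need. In return it gives the order $\delta^{1/2}$ for every Lipschitz gradient and every compact convex set.

The noisy trust region methods of [8, 16] allow errors that are not Lipschitz. They use the noise level in the acceptance test, and they guarantee small gradients at some iterates. The algorithm with recall does not use $\delta$.

**Example 4.1.** For $\kappa>1$, the exponent in Theorem 4.4 cannot be increased. Take $\mathcal X=[-1,1]^2$, $f(\xi)=\xi_2^2/4$, $\varrho=\min\{1,\Delta_0\}/2$, and a small $\tau>0$. Let the centers alternate between $(0,0)$ and $(\varrho,\tau)$. Use $f_n(\xi)=f(\xi)+\tau^2(1-2\xi_1/\varrho)/4$ at the first point and $f_n=f$ at the second, with $g_n=\nabla f_n(x_n)$.

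Each step lowers $f_n$ from $\tau^2/4$ to zero, and $0<\gamma_n^2\le\tau^2/4$. Add to the affine model the multiple of $\|\xi-x_n\|^2$ that makes it exact at the next center. Its Hessian is $O(\tau^2)$, so A 4.1 holds. Also (4) holds, $\rho_n=1$, and the radius can stay at $\Delta_0$. Since $w_n=0$ for all $n$, no recall occurs. Here $\delta\le\tau^2/\varrho$, whereas $\limsup_n\Gamma^\circ(x_n,\nabla f(x_n))=\tau/2$.

For use in Section 5, we record when recall is unnecessary. The level-crossing argument is familiar from stochastic approximation [4].

**Proposition 4.5.** *Under the hypotheses of Theorem 4.3, if $f(\mathcal S)$ has empty interior, then the conclusions of that theorem hold for the plain algorithm.*

**Proof.** Suppose that $\liminf f(x_n)<v<\limsup f(x_n)$. Then $f(x_n)\le v<f(x_{n+1})$ for infinitely many $n$. Along these indices $f(x_n)\to v$, because $f(x_{n+1})\le f(x_n)+\delta_n\Delta_{\max}$. Along the same indices $\gamma_n\to0$, by Lemma 4.1(a). Lower semicontinuity of $\Gamma$ gives $v\in f(\mathcal S)$.

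Since $f(\mathcal S)$ contains no open interval, $f(x_n)$ converges. As $y_n=x_{n+1}$, we have $\Theta=0$, and the proof of Theorem 4.3 applies. ∎

## 5 Algorithms with Bounded Memory

Hurley [14] showed that a gradient flow can have nonstationary chain recurrent points. Small errors can thus lead a fixed gradient method around a cycle. An algorithm could try to avoid this by detecting cycles, changing its step sizes, or keeping several reference points. In this section we show that no deterministic method with short descent steps succeeds while keeping boundedly many points.

Fix $p>1$, and give $\mathcal H^p$ the topology of the seminorm

$$\|\varphi\|_{\mathcal X}=\max_{\mathcal X}|\varphi|+\max_{\mathcal X}\|\nabla\varphi\|.$$

A *history* is a finite sequence $h=(f_0,\dots,f_{n-1})$ in $\mathcal H^p$. For $\mathcal U\subset\mathcal H^p$, a *$\mathcal U$-extension* of $h$ is obtained by appending finitely many elements of $\mathcal U$, possibly none.

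**Definition 5.1.** A *deterministic local descent method*, with constants $\beta,c>0$, assigns to each history $h$ a nonempty finite *pool* $P(h)\subset\mathcal X$. Given $h$ and the next function $f_n$, it selects a center $x_n\in P(h)$ and a point $y_n\in\mathcal X$ such that $P(h,f_n)\subset P(h)\cup\{y_n\}$ and

$$\|y_n-x_n\|\le\beta\gamma_n,\qquad f_n(x_n)-f_n(y_n)\ge c\,\gamma_n\|y_n-x_n\|,\tag{6}$$

where $\gamma_n=\Gamma^\circ(x_n,\nabla f_n(x_n))$. The method is *convergent on $\mathcal H^p$* if $d(x_n,\mathcal S(f))\to0$ whenever $f_n,f\in\mathcal H^p$ and $\|f_n-f\|_{\mathcal X}\to0$.

The method may inspect the functions $f_0,\dots,f_n$ in full, keep any side information, and decline to move. The pool restricts only the points from which it can continue. Some restriction on the steps is necessary, since a method with this much information could otherwise jump to a global minimizer of $f_n$.

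**Example 5.1.** In Algorithm 4.1, take $\Gamma=\Gamma^\circ$, $g_n=\nabla f_n(x_n)$, affine models, a deterministic radius update, and

$$d_n=\min\{1,\Delta_n/\gamma_n\}\big(\Pi(x_n-g_n)-x_n\big).$$

The projection inequality gives $-g_n^Td_n\ge\gamma_n\|d_n\|=\gamma_n\min\{\gamma_n,\Delta_n\}$. Hence (4) holds, and so does (6) with $\beta=1$ and $c=\eta_1$. The plain algorithm is then a local descent method with a pool of one point. The algorithm with recall is one whose pool has at most $j+2$ points during epoch $j$.

Suppose now that $\mathcal X$ has nonempty interior. After a translation, $B(0,2r_0)\subset\mathcal X$ for some $r_0>0$. Let

$$q(x)=\tfrac12\|x\|^2,\qquad\mathcal O=\{\varphi\in\mathcal H^p:\|\varphi-q\|_{\mathcal X}<r_0\}.$$

For $\varphi\in\mathcal O$ and $x\in\mathcal X$, the point $x-\nabla\varphi(x)$ lies in $B(0,r_0)$. Therefore $\Gamma^\circ(x,\nabla\varphi(x))=\|\nabla\varphi(x)\|$, and $\mathcal S(\varphi)$ consists of the zeros of $\nabla\varphi$ in $B(0,r_0)$. We will present only functions from $\mathcal O$ to the method.

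The first lemma adapts the locking sequence argument of Blum and Blum [6].

**Lemma 5.1.** *Suppose that the method is convergent on $\mathcal H^p$. Let $h$ be a history, let $\mathcal U\subset\mathcal O$ be an open neighborhood of $\varphi$, and let $\tau>0$. Then there are a $\mathcal U$-extension $h'$ of $h$ and an open neighborhood $\mathcal U'\subset\mathcal U$ of $\varphi$ such that every center $x$ selected while $h'$ is extended within $\mathcal U'$ satisfies $\|\nabla\varphi(x)\|<\tau$.*

**Proof.** Suppose not. For $j=1,2,\dots$ we can then extend the current history within $\mathcal U\cap\{\|\cdot-\varphi\|_{\mathcal X}<1/j\}$ so as to produce another center with $\|\nabla\varphi(x)\|\ge\tau$. The resulting infinite sequence converges to $\varphi$, and its centers do not approach $\mathcal S(\varphi)$. This contradicts convergence of the method. ∎

Call a compact set $K\subset\mathcal X$ a *trap* for $\varphi\in\mathcal O$ if, for all $f_n$ in some neighborhood of $\varphi$, every feasible step that starts in $K$ and satisfies (6) ends in $K$. The set $\mathcal X$ is a trap, and a finite union of traps is a trap. The next criterion is a perturbed form of the capture argument for gradient methods [5].

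**Lemma 5.2.** *Let $\varphi\in\mathcal O$, let $K\subset\mathcal X$ be compact, and let $b\in\mathbb R$ and $s>0$. Suppose that:*

*(a) $\varphi\le b$ on $K$, and $\nabla\varphi\ne0$ on $K\cap\{\varphi=b\}$;*

*(b) $K$ contains every $y\in\mathcal X$ such that $\varphi(y)\le b$ and $\|y-x\|\le\beta\|\nabla\varphi(x)\|+s$ for some $x\in K$.*

*Then $K$ is a trap for $\varphi$.*

**Proof.** By compactness, there is $\tau>0$ such that $\varphi(x)\le b-\tau$ whenever $x\in K$ and $\|\nabla\varphi(x)\|\le\tau$. Choose $\varepsilon>0$ with

$$\varepsilon\le c(\tau-\varepsilon),\qquad\varepsilon\operatorname{diam}\mathcal X\le\tau,\qquad\beta\varepsilon\le s.$$

Let $f_n\in\mathcal O$ satisfy $\|f_n-\varphi\|_{\mathcal X}<\varepsilon$, and consider a step from $x\in K$ to $y$. By (6),

$$\varphi(y)-\varphi(x)\le\big(\varepsilon-c\|\nabla f_n(x)\|\big)\|y-x\|.$$

The right side is nonpositive if $\|\nabla\varphi(x)\|>\tau$, and it is at most $\tau$ otherwise. In both cases $\varphi(y)\le b$. Also $\|y-x\|\le\beta\|\nabla\varphi(x)\|+s$, so $y\in K$. ∎

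Bounded memory enters in the following lemma. Apart from finitely many points that the method never uses again, its entire pool can be forced toward the stationary points of a trap.

**Lemma 5.3.** *Suppose that the method is convergent on $\mathcal H^p$, and that its pool sizes are bounded along each sequence converging to $q$. Then there are a finite set $Z$, a history $h_1$, an open set $\mathcal V\subset\mathcal O$, and a polynomial $\varphi_0\in\mathcal V$ with $\mathcal S(\varphi_0)$ finite, such that the following hold. Call a pool point **live** if it is not in $Z$.*

*(a) Every center selected while $h_1$ is extended within $\mathcal V$ is live.*

*(b) Let $h$ be a $\mathcal V$-extension of $h_1$ whose live points lie in a trap $K$ for some $\varphi\in\mathcal V$. For every open neighborhood $\mathcal U\subset\mathcal V$ of $\varphi$ and every $\varepsilon>0$, there is a $\mathcal U$-extension of $h$ whose live points all lie within $\varepsilon$ of $K\cap\mathcal S(\varphi)$.*

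**Proof.** There are a history $h_0$, an open neighborhood $\mathcal U_0\subset\mathcal O$ of $q$, and a number $M$ such that every $\mathcal U_0$-extension of $h_0$ has at most $M$ pool points. Otherwise, successive extensions within shrinking neighborhoods of $q$ would give a sequence converging to $q$ with unbounded pools.

For a $\mathcal U_0$-extension $h$ of $h_0$ and a nonempty open $\mathcal U\subset\mathcal U_0$, let $Z(h,\mathcal U)$ be the intersection of the pools of all $\mathcal U$-extensions of $h$. This set has at most $M$ elements. Choose $(h_*,\mathcal U_*)$ to maximize its cardinality, and put $Z=Z(h_*,\mathcal U_*)$.

Let $h$ be a $\mathcal U_*$-extension of $h_*$, and let $\mathcal U\subset\mathcal U_*$ be nonempty and open. Then $Z(h,\mathcal U)\supset Z$, and maximality forces equality. Consequently,

$$\text{each point of }P(h)\setminus Z\text{ is absent from the pool of some }\mathcal U\text{-extension of }h.\tag{7}$$

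Polynomials are dense for $\|\cdot\|_{\mathcal X}$, so $\mathcal U_*$ contains a polynomial $\pi$. By Sard's theorem, $\nabla\pi$ has arbitrarily small regular values $v\notin\nabla\pi(Z)$. For such a small $v$, the polynomial $\varphi_0(x)=\pi(x)-v^Tx$ lies in $\mathcal U_*$. It has finitely many critical points in $\mathcal X$, and none in $Z$.

Apply Lemma 5.1 to $h_*$, $\mathcal U_*$ and $\varphi_0$, with $\tau>0$ smaller than $\|\nabla\varphi_0(z)\|$ for every $z\in Z$. This gives $h_1$ and $\mathcal V\subset\mathcal U_*$ satisfying (a).

To prove (b), shrink $\mathcal U$ so that the trap property holds on it. By (a), the live points remain in $K$ during any $\mathcal U$-extension. Choose $\tau\in(0,\varepsilon/(4\beta)]$ such that every $x\in K$ with $\|\nabla\varphi(x)\|<\tau$ is within $\varepsilon/2$ of $K\cap\mathcal S(\varphi)$. Take $h'$ and $\mathcal U'$ from Lemma 5.1, and shrink $\mathcal U'$ so that its elements are within $\tau$ of $\varphi$.

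When $h'$ is extended within $\mathcal U'$, each step has length at most $2\beta\tau\le\varepsilon/2$. Every newly created point is therefore within $\varepsilon$ of $K\cap\mathcal S(\varphi)$. Use (7) to remove, one after another, the finitely many live points of $P(h')$ that are farther away. None of them can be created again, which proves (b). ∎

**Theorem 5.4.** *Let $l\ge2$ and $1<p<l$, and let $\mathcal X$ be compact and convex with $0$ in its interior. If a deterministic local descent method is convergent on $\mathcal H^p$, then its pool sizes are unbounded along some sequence of approximations converging to $q(x)=\|x\|^2/2$.*

*In particular, for every such method whose pools have a fixed size bound, there are $f,f_n\in\mathcal H^p$ with $\|f_n-f\|_{\mathcal X}\to0$ for which the centers have a nonstationary limit point.*

**Proof.** Suppose that the first assertion fails. Take $Z$, $h_1$, $\mathcal V$ and $\varphi_0$ from Lemma 5.3, and let $z_1,\dots,z_k$ be the points of $\mathcal S(\varphi_0)$. We place a small copy of the function $u$ from Lemma 2.1 at each $z_i$. We then repeatedly move all live points uphill through a nearly stationary set and release them on a slope.

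*The model function.* Put

$$L_\chi=\max|\chi''|,\qquad B_0=\frac{1+\beta L_\chi}{c},\qquad D=B_0+3,\qquad\gamma_*=\min\Big\{\frac1{4\beta},\ \min_{[1/4,1/2]}\chi'\Big\}.$$

Let $R_0=2D+\sqrt l$. Choose a smooth, nondecreasing, unbounded function $\psi$ that vanishes on $(-\infty,R_0^2]$, and define

$$\Phi(\xi)=u(\xi)+\psi(\|\xi\|^2).$$

Thus $\Phi=u$ on $B(0,R_0)$, and $\{\Phi\le2\}$ is compact. Choose $R$ such that

$$\|\xi\|+\beta(\|\nabla\Phi(\xi)\|+1)+1\le R\qquad\text{whenever }\Phi(\xi)\le2.\tag{8}$$

Write $|\Psi|_*=\max_{B(0,2R)}|\Psi|+\max_{B(0,2R)}\|\nabla\Psi\|$.

*Placing the copies.* Fix a smooth $\theta:\mathbb R^l\to[0,1]$ that equals one on $B(0,1)$ and zero outside $B(0,2)$. For $\Psi\in\mathcal H^p$ and $\varrho>0$, define

$$\Psi^\sharp(x)=\varphi_0(x)+\sum_{i=1}^k\theta\Big(\frac{x-z_i}{R\varrho}\Big)\Big[\varphi_0(z_i)+\varrho^2\Psi\Big(\frac{x-z_i}\varrho\Big)-\varphi_0(x)\Big].$$

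Because $\nabla\varphi_0(z_i)=0$, we have $\|\Psi^\sharp-\varphi_0\|_{\mathcal X}=O(\varrho)$, uniformly over $|\Psi-\Phi|_*\le1$. Fix $\varrho$ so small that all these $\Psi^\sharp$ lie in $\mathcal V$ and the balls $B(z_i,2R\varrho)$ are disjoint subsets of $\mathcal X$. Our objective is $f=\Phi^\sharp\in\mathcal H^p$.

We say that $z_i+\varrho\xi$ has *coordinate* $\xi$ when $\|\xi\|\le R$. At such points $\Psi^\sharp=\varphi_0(z_i)+\varrho^2\Psi(\xi)$. For a step inside $B(z_i,R\varrho)$, the inequalities (6) for $\Psi^\sharp$ are therefore the same inequalities in coordinates, with $\Psi$ in place of $f_n$ and $\|\nabla\Psi(\xi)\|$ in place of $\gamma_n$.

Apply Lemma 5.3(b) to $\varphi_0$ and the trap $\mathcal X$, so that every live point comes within $\varrho$ of some $z_i$. Then

$$\text{every live point has a coordinate }\xi\text{ with }\Phi(\xi)\le1.\tag{9}$$

We now extend the history in rounds $j=1,2,\dots$, each of which begins and ends with (9).

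*The functions of round $j$.* Let $\tau_j\downarrow0$. Choose $t\in(0,1/4]$ with $\chi'\le\tau_j$ on $[1-t,1]$, and put $a_*=(1-t)e_1+De_2$. To the set given by Lemma 2.1(c) for $\tau_j$, add the segments from $e_1$ to $e_1+De_2$ and from there to $a_*$. This gives a connected set $W\subset B(0,R_0)$ that contains $0$ and $a_*$, and on which $\|\nabla\Phi\|\le\tau_j$.

Choose $\varepsilon\in(0,\tau_j]$ such that $\|\nabla\Phi\|\le2\tau_j$ within distance $2\varepsilon$ of $W$. Put $\varepsilon'=\varepsilon/(2+2\beta)$, and define, for $a\in W$,

$$\Upsilon(\xi)=\Phi(\xi)+\varepsilon\|\xi\|^2,\qquad\Psi_a(\xi)=\Phi(\xi)+\theta\Big(\frac{\xi-a}\varepsilon\Big)\big[\Phi(a)+\|\xi-a\|^2-\Phi(\xi)\big].$$

On $B(a,2\varepsilon)$, the bracket has absolute value at most $8\tau_j\varepsilon$ and gradient norm at most $6\tau_j$. Hence

$$|\Upsilon-\Phi|_*\le C\tau_j,\qquad|\Psi_a-\Phi|_*\le C\tau_j,\tag{10}$$

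where $C\ge1$ depends only on $R$ and $\theta$. We take every $\tau_j\le1/C$. In round $j$, Lemma 5.3(b) is always applied with neighborhoods of radius at most $1/j$.

*Stage 1: collecting the live points.* We have

$$\nabla\Upsilon(\xi)=\nabla u(\xi)+2\big(\psi'(\|\xi\|^2)+\varepsilon\big)\xi.$$

If $\xi_1>0$, the first component is positive by Lemma 2.1(b). If $\xi_1\le0$, then $\nabla u(\xi)=0$. So the only critical point of $\Upsilon$ is $0$, where $\Upsilon=0$.

By (8), (10) and Lemma 5.2 with $s=\varrho$, each set $z_i+\varrho\{\Upsilon\le2\}$ is a trap for $\Upsilon^\sharp$. By (9) and (10), their union contains the live points. Using Lemma 5.3(b), extend the history until all live coordinates lie in $B(0,\varepsilon')$.

*Stage 2: moving them uphill.* On $B(a,\varepsilon)$ we have $\Psi_a(\xi)=\Phi(a)+\|\xi-a\|^2$. Since $\varepsilon'+2\beta\varepsilon'+\varepsilon'=\varepsilon$, Lemma 5.2 with $s=\varrho\varepsilon'$ shows that $z_i+\varrho B(a,\varepsilon')$ is a trap for $\Psi_a^\sharp$. Its only stationary point has coordinate $a$.

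As $W$ is connected, it contains a finite chain from $0$ to $a_*$ with consecutive distances at most $\varepsilon'/2$. For each point $a$ of the chain in turn, apply Lemma 5.3(b) to $\Psi_a^\sharp$ and the union of these traps. Bring all live coordinates within $\min\{\varepsilon',t\}/2$ of $a$, so that the live points lie in the traps for the next point of the chain. At the end, all live coordinates lie in $B(a_*,t/2)$.

*Stage 3: releasing them.* Present $f$ itself repeatedly. We claim that eventually a center is selected whose coordinate satisfies $\|\nabla\Phi(\xi)\|\ge\gamma_*$. Until this happens, all live coordinates remain in

$$E=\{\xi:\ 1/4\le\xi_1\le1-t/2,\ \ \|\xi-a_*\|\le1+B_0(1-\xi_1)\}.$$

To verify this, note that they start in $E$, and that $\Phi(\xi)=\chi(\xi_1)$ on $B(a_*,B_0+2)$. Consider a step of length $\ell>0$ from $\xi\in E$ to $\xi^+$, with $\chi'(\xi_1)<\gamma_*$. Then $\xi_1>1/2$ and $\ell\le\beta\chi'(\xi_1)\le1/4$. Thus $\xi_1^+\ge1/4$ and $\xi^+\in B(a_*,B_0+2)$. By (6), $\xi_1^+<\xi_1$ and

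$$c\,\chi'(\xi_1)\,\ell\le\chi(\xi_1)-\chi(\xi_1^+)\le\big(\chi'(\xi_1)+L_\chi\ell\big)(\xi_1-\xi_1^+)\le(1+\beta L_\chi)\,\chi'(\xi_1)\,(\xi_1-\xi_1^+).$$

Hence $\ell\le B_0(\xi_1-\xi_1^+)$, and so $\xi^+\in E$.

The gradient of $\Phi$ is bounded away from zero on $E$. If the claim were false, the method would therefore fail on an eventually constant sequence of approximations. This proves the claim.

End the round after the iteration at which such a center is selected. By (8), the last step stays inside $B(z_i,R\varrho)$, and by (6) it does not increase $\Phi$. Since $\Phi\le1$ on $E$, condition (9) holds again.

Every round is finite. By (10), the functions presented converge to $f$ in $\|\cdot\|_{\mathcal X}$. Yet every round contains a center with $\|\nabla f(x_n)\|\ge\varrho\gamma_*$. This contradicts convergence on $\mathcal H^p$ and proves the first assertion. The second follows from it by compactness of $\mathcal X$. ∎

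Remarks:

- The approximations in Theorem 5.4, with $g_n=\nabla f_n(x_n)$, satisfy A 8.1 and A 8.2 of [1]. By Example 5.1, Assumptions A 6.5 and A 6.6 cannot simply be deleted from [1, Theorem 8.16].
- The objective on which a method fails depends on the method. Randomized methods are not covered.
- The theorem concerns all centers, as does [1, Theorem 8.16]. It does not prevent a method from reporting a selected subsequence whose limit points are stationary.

We conclude by combining the upper and lower bounds.

**Corollary 5.5.** *Let $\mathcal X\subset\mathbb R^l$ be a polytope with nonempty interior, let $l\ge2$, and let $p>1$. Among deterministic local descent methods:*

*(a) If $p\ge l$, there is one with a pool of one point that is convergent on $\mathcal H^p$.*

*(b) If $p<l$, none with bounded pools is convergent on $\mathcal H^p$.*

*(c) For any integers $M_n\ge2$ with $M_n\to\infty$, there is one that is convergent on $\mathcal H^p$ and has at most $M_n$ pool points at iteration $n$.*

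**Proof.** (a) We use the theorem of Bates [3]: for $m\ge2$, the critical values of a real function of class $C^{m-1,1}_{\mathrm{loc}}$ on $\mathbb R^m$ have Lebesgue measure zero. For $m=1$, the same holds for $C^1$ functions by Sard's theorem.

Each point of $\mathcal S(f)$ is either a vertex or a critical point of the restriction of $f$ to the affine hull of a face, with $\mathcal X$ itself counted as a face. There are finitely many faces, so $f(\mathcal S(f))$ has measure zero. Proposition 4.5 now applies to the plain algorithm of Example 5.1.

(b) This is Theorem 5.4, after a translation.

(c) Choose the epochs so that $M_n\ge j+2$ for all $n\ge T_j$. Use the algorithm with recall from Example 5.1, and apply Theorem 4.3. ∎
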